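\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\title{It Is NP-hard to Tell Whether $l_p$-minimization Recovers\\ All Sparse Vectors for Every $p\in[0,1]$ or for None}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fix $0<\varepsilon<1/2$. We prove that it is NP-hard, under deterministic reductions, to distinguish two kinds of rational matrices with $m$ columns. A matrix of the first kind has a nonzero null vector with at most $m^{\varepsilon}$ nonzero entries, so no method recovers all $m^{\varepsilon}$-sparse vectors. For a matrix of the second kind, $l_p$-minimization recovers all $m^{1-\varepsilon}$-sparse vectors for every $p\in[0,1]$. We deduce that the critical exponent below which $l_p$-minimization recovers all $t$-sparse vectors is hard to estimate. For every fixed $C$, it is NP-hard to tell whether this exponent equals $1$ or is at most $m^{-C}$, even when the matrix is well conditioned and all $t$-sparse solutions are unique.
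\end{abstract}
\textbf{keywords:} sparse recovery, null space constant, spark, $l_0$-minimization, $l_p$-minimization, hardness of approximation

\section{INTRODUCTION}
In compressed sensing, a sparse vector in $\R^m$ has to be reconstructed from measurements $b=Ax$, where $A\in\R^{n\times m}$ and $n<m$. The standard models form the family
\begin{equation}\label{lp}
\min_{x\in\R^m}\|x\|_p^p\quad \text{s.t.}\quad Ax=b,\qquad 0\le p\le1,
\end{equation}
where $\|x\|_p^p=\sum_i|x_i|^p$ and $0^0=0$. The case $p=0$ asks for the sparsest solution and is NP-hard \cite{Nat}. The case $p=1$ is a linear program, which finds that solution for suitable matrices \cite{CT}. Peng, Yue and Li \cite{PYL} showed that, for any given system, the minimizers of (\ref{lp}) are sparsest solutions once $p$ is small enough.

To use this fact, one has to read an admissible $p$ off the matrix. Wang, Yue and Peng \cite{WYP} posed this problem for systems with a unique sparsest solution. Their plan was to replace the null space constant, which decides whether all $t$-sparse vectors are recovered, by a computable upper bound. This led to an explicit exponent in terms of the ratio $\lambda(A)$ of the largest to the smallest nonzero eigenvalue of $A^TA$. That formula is not valid in general (Example \ref{ex}). The question behind it remains: can any efficient computation certify recovery by (\ref{lp}), if we allow it to lose heavily in both the exponent and the sparsity?

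For $p=1$, efficiently verifiable sufficient conditions were given by Juditsky and Nemirovski \cite{JN} and by d'Aspremont and El Ghaoui \cite{AE}. Tillmann and Pfetsch \cite{TP} proved that the exact null space constant is NP-hard to compute. They proved the same for $spark(A)$, the least number of linearly dependent columns. For the restricted isometry property, some constant gap is NP-hard \cite{Weed}, and every constant gap is hard under the small set expansion hypothesis \cite{NW}. Bhattiprolu \cite{Bh} recently proved inapproximability for the $l_1\to l_2$ distortion of a subspace. These last two quantities give only sufficient conditions for recovery. The closest result to ours is that of Bhattiprolu, Guruswami, Lee and Ren \cite{BGLR}, which concerns $p=0$. They show that the spark is NP-hard to approximate within any constant under randomized reductions, and within $2^{\log^{1-\varepsilon}m}$ under randomized quasi-polynomial reductions.

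We prove that the answer is negative unless $\mathrm P=\mathrm{NP}$. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish
\[
spark(A)\le m^{\varepsilon}\qquad\text{from}\qquad h(1,A,m^{1-\varepsilon})\le\varepsilon ,
\]
where $h$ is the null space constant (Theorem \ref{main}). In the first case even $l_0$-minimization fails on some very sparse vector. In the second case even $l_1$-minimization succeeds at almost linear sparsity. The exponent of $m$ in this gap is the largest possible. Corollary \ref{exponent} transfers the result to the setting of \cite{WYP}, in which uniqueness is promised.

Our null vectors are families of signed tables with consistent marginals, in the manner of \cite{ABSS}. Such families usually include very sparse spurious solutions. For instance, the table $\delta_{00}-\delta_{01}-\delta_{10}+\delta_{11}$ has both marginals equal to zero. We exclude these by lossless hashing, for which we adapt arguments of Kalev and Ta-Shma \cite{KT} and of Berinde et al.\ \cite{BGIKS}. The difficulty is that the tables added to compute a hash have spurious solutions of their own. We overcome it by hashing the largest tables back into the smallest ones, along a stationary Markov chain. The construction also uses proof composition \cite{AS,ALMSS}, sum-check encodings \cite{BFLS}, and the commit-and-open argument of \cite{Kil}. The idea of reading a short list of assignments off a light vector indexed by evaluation points and values appears in the work \cite{OAI} on the closest vector problem.

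Section 2 recalls the null space constant and collects the facts on hashing and polynomials that we need. Section 3 gives the reduction and its consequence for the exponent. Section 4 discusses the scope of the results.

A vector is $K$-sparse if it has at most $K$ nonzero entries, and $x_S$ is the restriction of $x$ to $S$. We write $\|x\|$ for $\|x\|_1$ and $|x|$ for the vector of absolute values. The soft threshold $[x]_\beta$ has entries $\mathrm{sign}(x_i)\max(|x_i|-\beta,0)$. For a map $\pi:Z\to Z'$ and $x\in\R^Z$, the image $\pi x\in\R^{Z'}$ is obtained by summing $x$ over the fibres of $\pi$. Thus $\|\pi x\|\le\|x\|$. Since $\pi|x|\ge|\pi x|$, we also have, for every $x'\in\R^{Z'}$,
\begin{equation}\label{abs}
\big\|\pi|x|-|x'|\big\|\le\|x\|-\|x'\|+2\|\pi x-x'\| .
\end{equation}
Random choices are uniform unless stated otherwise.

\section{PRELIMINARIES}
\begin{definition}
{\rm\cite{CG}} For $0\le p\le1$, the null space constant $h(p,A,t)\in[0,\infty]$ is the least number such that $\|x_S\|_p^p\le h(p,A,t)\|x_{S^C}\|_p^p$ whenever $Ax=0$ and $|S|\le t$.
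\end{definition}

\begin{theorem}\label{nsp}
{\rm\cite{GN}} Every $t$-sparse $x$ is the unique solution of (\ref{lp}) with $b=Ax$ if and only if $h(p,A,t)<1$. If this holds for some $p\in[0,1]$, it holds for all smaller $p\ge0$.
\end{theorem}

For $p=0$ and integer $t$, the condition says that $spark(A)>2t$. In that case we define the critical exponent
\[
p^*(A,t)=\sup\{p\in[0,1]:h(p,A,t)<1\}.
\]

\begin{definition}
A finite family of maps $\pi_\theta$ on a finite set $Z$ is $(K,\epsilon)$-lossless if $\E_\theta|\pi_\theta(S)|\ge(1-\epsilon)|S|$ for every $S\subset Z$ with $|S|\le K$. The index $\theta$ is called the seed.
\end{definition}

A lossless family remains lossless if an extra coordinate is carried along unchanged. Let $\F$ be a field of prime order $q$. Given an integer $s$, we put
\[
\omega_\theta=(X-\theta)^s\in\F[X],\qquad \theta\in\F^* .
\]
The next lemma is a version of the expansion theorem for multiplicity codes \cite{KT}.

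\begin{lemma}\label{hash}
Let $2\le B\le q$, $\Delta\le q$ and $B^s>KBs\Delta$. Let $f_1,\dots,f_r$ map $Z$ to polynomials of degree less than $\Delta$. Suppose that whenever $z\ne z'$ and $\pi_\theta z=\pi_\theta z'$, some difference $f_l(z)-f_l(z')$ is nonzero, and the first such difference is divisible by $\omega_\theta$. Then $(\pi_\theta)_{\theta\in\F^*}$ is $(K,rBs\Delta/(q-1))$-lossless.
\end{lemma}
\begin{proof}
Step 1: Every nonempty set $\mathcal F$ of at most $K$ polynomials of degree less than $\Delta$ has a member that is congruent to another member modulo $\omega_\theta$ for at most $Bs\Delta$ seeds.

For $\Phi\in\F[Z_0,\dots,Z_{s-1}]$ with individual degrees less than $B$, put $\Phi[f]=\Phi(f,f',\dots,f^{(s-1)})$. This polynomial has degree less than $Bs\Delta$. By counting linear equations, some $\Phi\neq0$ satisfies $\Phi[f]=0$ for all $f\in\mathcal F$. Take one of least total degree, and let $Z_j$ be the last variable in it. Then $\partial_j\Phi\ne0$, so by minimality $(\partial_j\Phi)[f]\ne0$ for some $f\in\mathcal F$.

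Suppose that $\theta$ is not a root of $(\partial_j\Phi)[f]$, and that $g-f$ has a zero of order $e\ge s$ at $\theta$ for some $g\in\mathcal F\setminus\{f\}$. As $e<q$, the derivative $(g-f)^{(i)}$ has order exactly $e-i$ for $i\le j$. In the Taylor expansion of $\Phi[g]-\Phi[f]$, the term $(\partial_j\Phi)[f]\,(g-f)^{(j)}$ has order $e-j\ge1$, and all other terms have larger order. This contradicts $\Phi[g]=\Phi[f]=0$.

Step 2: Let $1\le|S|\le K$. Choose a member of $f_1(S)$ as in Step 1, and keep only the elements of $S$ with that value. Repeat this with $f_2,\dots,f_r$. A surviving element collides with another element of $S$ for at most $rBs\Delta$ seeds. Remove it and use induction on $|S|$.
\end{proof}

We also need weighted forms of losslessness. The \emph{leader} of a fibre is its element with the largest $|x|$, with ties broken by a fixed order.

\begin{lemma}\label{weighted}
Let $(\pi_\theta)$ be $(K,\epsilon)$-lossless, with $K\ge2$, and let $x\in\R^Z$.

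(a) If $x$ is $K$-sparse, the expected $|x|$-mass of the non-leaders is at most $\epsilon\|x\|$. In particular $\E\|\pi_\theta x\|\ge(1-2\epsilon)\|x\|$.

(b) If $\beta>0$ and $\|x\|\le\epsilon K\beta/4$, then $\E\big\|\pi_\theta[x]_\beta-[\pi_\theta x]_\beta\big\|\le10\epsilon\|x\|$.
\end{lemma}
\begin{proof}
(a) With $S_u=\{z:|x(z)|>u\}$, the mass of the non-leaders is $\int_0^\infty(|S_u|-|\pi_\theta(S_u)|)\,du$.

(b) Call a fibre heavy if its $|x|$-mass exceeds $\beta$. Put $K'=\lfloor K/2\rfloor$. For each seed there are fewer than $\epsilon K'$ heavy fibres. Let $S$ consist of the points that lie in a heavy fibre with probability at least $2\epsilon$. By losslessness, among any $K'$ points the expected number in heavy fibres is less than $2\epsilon K'$. Hence $|S|<K'$. The heavy fibres that miss $S$ have expected mass at most $2\epsilon\|x\|$.

As in \cite{BGIKS}, cut $Z\setminus S$ into blocks $T_1,T_2,\dots$ of size $K'$, in decreasing order of $|x|$. For $j\ge2$, losslessness on $S\cup T_j$ shows that on average at most $2\epsilon K'$ points of $T_j$ lie in fibres meeting $S$. Each of them has $|x|\le\|x_{T_{j-1}}\|/K'$. Together with (a) on $S\cup T_1$, this bounds the expected mass of non-leaders in fibres meeting $S$ by $3\epsilon\|x\|$.

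A fibre that is not heavy contributes nothing to the norm in (b). Soft thresholding is $1$-Lipschitz, so a heavy fibre contributes at most twice the mass of its non-leaders.
\end{proof}

We shall use the following low degree test. A random line in $\F^d$ is $z+Xv$ with $z,v\in\F^d$ independent. The distance between two functions is the fraction of points at which they differ.

\begin{theorem}\label{ldt}
{\rm\cite{ALMSS}} There are absolute constants $\delta_0,c_0>0$ with the following property for $q\ge c_0D^3$. Suppose that the restriction of $g:\F^d\to\F$ to a random line has expected distance $\delta\le\delta_0$ from the univariate polynomials of degree at most $D$. Then $g$ is within distance $2\delta$ of a polynomial of total degree at most $D$.
\end{theorem}

The last lemma of this section is a sum-check encoding \cite{BFLS}. It is essential here that each accepted input has exactly one encoding.

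\begin{lemma}\label{encode}
Let $J\subset\F$, $|J|\ge2$ and $q>k+3$. Let $\Sigma$ be the set accepted by a NAND circuit with at most $|J|^k/2$ wires. For $d=2k+2$ and some $D=O(k|J|)$, there are polynomials $P_y$ $(y\in\Sigma)$ on $\F^d$ of degree at most $D$, and $O(k)$ identities in an unknown polynomial $P$ of degree at most $D$, such that:

(a) each wire's value on input $y$ is the value of $P_y$ at a point independent of $y$;

(b) $P$ satisfies the identities if and only if $P=P_y$ for some $y\in\Sigma$;

(c) the identities have degree $O(D)$ in $\xi\in\F^d$, and checking them at one $\xi$ reads $O(k|J|)$ values of $P$, at points determined by $\xi$.
\end{lemma}
\begin{proof}
For bits, $w_3=\mathrm{NAND}(w_1,w_2)$ holds exactly when $w_1+w_2+2w_3-w_4=2$ for some bit $w_4$, which is then unique. Index the wires and these extra bits by $J^k$, and require unused positions to be zero. Then $\Sigma$ is in bijection with the solutions $w\in\F^{J^k}$ of a system
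\[
\sum_{z\in J^k}\big(Q_2(r,z)w_z^2+Q_1(r,z)w_z+Q_0(r,z)\big)=0,\qquad r\in J^{k+1}.
\]
Extend the $Q_i$ to polynomials of individual degrees less than $|J|$.

Write $\xi=(i,r,z)\in\F\times\F^{k+1}\times\F^k$. Put $G_j(r,z)=P(j,r,z)$ for $0\le j\le k$, and $W(z)=P(k+1,0,z)$. The first identity says that $P(i,r,z)$ is the Lagrange interpolant in $i$ of $G_0,\dots,G_k,W$ at $0,\dots,k+1$. The next $k$ say that $W$ equals its Lagrange interpolant on $J$ in each variable. The remaining ones are
\[
G_0=Q_2W^2+Q_1W+Q_0,\qquad G_j=\sum_{c\in J}G_{j-1}\big|_{z_j=c}\quad(1\le j\le k),\qquad G_k=0 .
\]
All but the last determine $P$ from $w=W|_{J^k}$, and give it degree $O(k|J|)$. Then $G_k$ has individual degrees less than $|J|$, so the last identity is equivalent to the system above.
\end{proof}

\section{MAIN CONTRIBUTION}
We reduce from satisfiability of a circuit of size at most $2^\ell$. Let $C$ be a large constant and put
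\[
K=2^{C\ell}.
\]
We assume that $\ell$ is large in terms of $C$ and all other constants, and $o(1)$ refers to $\ell\to\infty$. Through Theorem \ref{poly}, the constants in $O(\cdot)$ do not depend on $C$. The reduction passes through the following constraint systems.

\begin{definition}
A system has variables $u$ with finite label sets $\Sigma_u$, and constraints $e$. Each constraint has a positive rational weight $w_e$, two variables $u=u(e)$ and $u'=u'(e)$, and a map $\pi_e:\Sigma_u\to\Sigma_{u'}$. The system is satisfiable if there are labels with $\pi_ey_u=y_{u'}$ for all $e$. It is $\eta$-sound if all $K$-sparse tables $x_u\in\R^{\Sigma_u}$ satisfy
\[
\sum_ew_e\|\pi_ex_u-x_{u'}\|\ge\eta\sum_ew_e\|x_u\| .
\]
It has complexity $N$ if the sets $\Sigma_u$ and the maps $\pi_e$ are given by circuits of size at most $N$.
\end{definition}

The input circuit defines a system with one constraint, which maps the set of satisfying assignments to a single point. If the circuit is unsatisfiable, this system is trivially $1$-sound. Our task is to shorten the labels while losing only a constant factor in soundness. We first show that labels may be compared through their hashes.

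\begin{lemma}\label{glue}
Consider an $\eta$-sound system, with $\eta\le1$, and a $(2K,1/4)$-lossless family $H_{u,\vartheta}$ on each $\Sigma_u$. For all $K$-sparse $\mu_e\in\R^{\Sigma_{u(e)}}$ and all tables $o_{u,\vartheta}$,
\[
\sum_ew_e\|\mu_e\|\le\frac8\eta\sum_ew_e\Big(\E\|H_{u,\vartheta}\mu_e-o_{u,\vartheta}\|+\E\|H_{u',\vartheta}\pi_e\mu_e-o_{u',\vartheta}\|\Big).
\]
\end{lemma}
\begin{proof}
Each constraint proposes the table $\mu_e$ for $u$ and the table $\pi_e\mu_e$ for $u'$. For a proposal $\nu$ at a variable $u$, put $\delta(\nu)=\E\|H_{u,\vartheta}\nu-o_{u,\vartheta}\|$. Let $x_u$ be the proposal at $u$ with the least $\delta$. Lemma \ref{weighted}(a) gives $\|\nu-x_u\|\le2(\delta(\nu)+\delta(x_u))\le4\delta(\nu)$. Now apply soundness to $(x_u)$ and use the triangle inequality.
\end{proof}

The next lemma is the centre of the proof.

\begin{lemma}\label{compose}
Fix $\alpha,\eta\in(0,1]$, and let $\mathcal G$ be a system of complexity $N=2^{\ell^\alpha}$. In time polynomial in $2^\ell$ and the size of $\mathcal G$, one can construct a system $\mathcal G'$ with at most $2^{O(\ell)}$ times as many constraints. It is satisfiable if $\mathcal G$ is, and it is $\Omega(\eta)$-sound if $\mathcal G$ is $\eta$-sound. One can arrange either of the following.

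(I) $\mathcal G'$ has complexity $2^{\ell^{3\alpha/4}}$.

(II) Provided $\alpha$ is below an absolute constant, the labels of $\mathcal G'$ are vectors of length at most $\ell^{1.01}$ over a field of order $\ell^{O(1)}$, and its maps are linear. Each label set is defined by linear equations and one explicit condition on at most $\ell^{0.01}$ linear forms.
\end{lemma}
\begin{proof}
There are five steps. We always use Lemma \ref{hash} with $B=2$ and $s=3C\ell$. This covers sets of size $K^2$ for all degrees that occur.

\medskip
Step 1: Encoding.

Regard the labels of $\mathcal G$ as polynomials with coefficients $0,1$ over a prime field of order about $N^2$. Let $H_\vartheta$ be reduction modulo $\omega_\vartheta$. This family is $(2K,1/4)$-lossless, and each hash has $O(s\log N)$ bits.

Fix a constraint $e$ from $u$ to $u'$. A circuit of size $N^{O(1)}$ tests $y\in\Sigma_u$ and computes $H_\vartheta(y)$ and $H_\vartheta(\pi_ey)$ for all $\vartheta$. Encode it by Lemma \ref{encode}, with these parameters:
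\[
\begin{array}{llll}
\text{(I)}&|J|=\lceil2^{\ell^{2\alpha/3}}\rceil,&k=O(\ell^{\alpha/3}),&q\text{ about a large fixed power of }|J|;\\
\text{(II)}&|J|=2,&k=\Theta(\ell^\alpha),&q\text{ about }\ell^{10}.
\end{array}
\]

A \emph{curve} is an element $\zeta\in\F[X]^d$. The labels of a list $V$ of curves are the tuples $(P\circ\zeta)_{\zeta\in V}$, where $P$ ranges over all polynomials of degree at most $D$. We say that $V$ \emph{determines} $V'$ if the label that $P$ gives to $V'$ is a function of the label it gives to $V$. This function is then linear. Since $(D+1)^d=2^{O(\ell)}$, all these spaces and functions can be computed by linear algebra.

\medskip
Step 2: A random experiment.

We use a finite set of lists called \emph{states}. Starting from a state $V_0$, perform the following draws. The objects in italics depend on the case and are specified in Step 3.
\begin{enumerate}
\item Draw a list $\Gamma$, the \emph{commitment}, and put $V_1=(V_0,\Gamma)$.
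\item Draw $\varphi\in\F$, $\xi,v\in\F^d$ and a seed $\vartheta$. List the points $\zeta(\varphi)$ for $\zeta\in V_1$, the points read by the identities at $\xi$, and the points holding the bits of the two hashes with seed $\vartheta$. Let $\gamma_0$ interpolate these points at the nodes $0,1,\dots,j$, and put $\gamma=\gamma_0+v\prod_{i=0}^j(X-i)$. Draw a line $\gamma'$ and put $V_2=(V_1,\gamma,\gamma')$.
\item Choose $\gamma$ or $\gamma'$ by a fair coin, and let $z$ be its value at a random parameter. For $\gamma$, the nodes are excluded. Then $z$ is uniform and independent of $V_1$. Form the \emph{opening} $\mathcal O$, a list depending on $\Gamma$ and $z$, and an \emph{extension} $V_3$ that determines $(V_2,\mathcal O)$.
\item Draw $\theta\in\F^*$. It gives a \emph{return hash} $R_\theta$ on the labels of $V_3$ and a \emph{next state} $V_0'$. The value of the return hash is also a function of the label of $V_0'$.
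\item Draw lists $W_1,\dots,W_r$, the \emph{pieces}, which are determined by $\mathcal O$. Each piece comes with a hash family on its labels and a seed $\theta_i$. Put $U=(V_0,W_1,\dots,W_r)$.
\end{enumerate}
We require three properties.
\begin{itemize}
\item[(A)] The return hashes and the hashes of the pieces are $(K^2,\epsilon)$-lossless, with $r\epsilon=o(1)$.
\item[(B)] Given $U$ and the hash families of its pieces, each $\theta_i$ is uniform.
\item[(C)] Fix any decoders, that is, maps from hash values to labels, one for each $i$, piece and seed. Then each commitment with a label defines a function $g:\F^d\to\F$ with the following property. If $P$ gives that label to $\Gamma$ and $g(z)\ne P(z)$, then with probability at least $1/2$ over draw 5, some decoder fails to recover the label of its piece from the hash.
\end{itemize}

\medskip
Step 3: The two constructions.

\emph{Case (I).} For $a\in\F^d$, let $\zeta_a$ be the curve with coordinates $a_i+X^{s^d+s^{i-1}}$. Under this substitution the monomials of degree less than $s$ centred at $a$ receive distinct exponents, and all other monomials receive larger ones. So $P\circ\zeta_a$ determines the Taylor coefficients of $P$ at $a$ of order less than $s$. It therefore determines $P\circ\zeta$ modulo $\omega_\theta$ for every curve with $\zeta(\theta)=a$.

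The states are the curves $\zeta_a$. The commitment is a random $\zeta_a$, and the opening is the line $z+X(a-z)$. The extension is one interpolating curve $\zeta$ through all points $\zeta'(c)$, where $\zeta'\in(V_2,\mathcal O)$ and $0\le c\le D\deg\zeta'$. The return hash is $P\circ\zeta$ modulo $\omega_\theta$, and the next state is $\zeta_{\zeta(\theta)}$.

There is one piece. Draw $\theta_1\in\F^*$, and let $W_1$ be the line $z+X(a-z)/\theta_1$, hashed modulo $\omega_{\theta_1}$. The point $z$, the direction of this line and $\theta_1$ are independent, which gives (B). The label of the commitment determines the hash for every $z$ and $\theta_1$. Decode it and evaluate at $X=0$. Let $g(z)$ be the most frequent result over $\theta_1$. This gives (C).

We have $s^d\le|J|$, so all lists have length and degree $|J|^{O(1)}$, independently of $q$. Lemma \ref{hash} gives (A). The experiment has $q^{O(d)}N^{O(1)}=N^{O(1)}$ outcomes.

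\emph{Case (II).} Put $r=2d$. The commitment consists of the $r$ curves $(\omega_{\theta_{i1}},\dots,\omega_{\theta_{id}})$, with independent seeds $\theta_{ij}$. The opening is the union, over $i\le r$ and $j\le d$, of the lists
\[
W_{ij}=\big((\omega_{\theta_{i1}},\dots,\omega_{\theta_{i,j-1}},c,z_{j+1},\dots,z_d)\big)_{0\le c\le D}.
\]
By interpolation, such a list determines the result of substituting any polynomial for $c$. Its hash with seed $\theta$ substitutes $\omega_\theta$. Expand in powers of the $j$-th variable. If two different labels have the same hash, then the lowest coefficients at which they differ are congruent modulo $\omega_\theta$. So Lemma \ref{hash} applies, and it also applies to several such lists hashed with a common seed.

Draw independent $j_1,\dots,j_r\le d$. The pieces are $W_i=W_{ij_i}$, with seeds $\theta_i=\theta_{ij_i}$. Then (B) holds. The $i$-th entry of the commitment is the hash of $W_{id}$. Decoding it and substituting $z_d$ gives a candidate for the hash of $W_{i,d-1}$. Continuing in this way gives a candidate for $P(z)$. Let $g(z)$ be the most frequent of the $r$ candidates. If $g(z)\neq P(z)$, then for at least $d$ indices $i$, the decoder fails on the true label of some $W_{ij}$. Draw 5 selects a failure with probability at least $1-(1-1/d)^d>1/2$. This is (C).

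A state consists of $d$ batches $\mathcal B_1,\dots,\mathcal B_d$, each of $3+r+rd(D+1)$ curves. The curves in $\mathcal B_j$ share their first $j$ coordinates. In particular, $\mathcal B_d$ consists of copies of a single curve. Let $\mathcal B_0$ consist of that curve together with $\Gamma,\gamma,\gamma'$ and $\mathcal O$. It has the same length as the other batches. To form $V_3$, take each curve of $\mathcal B_j$, for $0\le j<d$, and replace its coordinate $j+1$ by each of $0,\dots,D$. The return hash substitutes $\omega_\theta$ in these coordinates. Its value is the label of the next state, whose batch $j+1$ is $\mathcal B_j$ with coordinate $j+1$ replaced by $\omega_\theta$.

To make the set of states finite, we allow only three kinds of coordinates. They are polynomials of degree at most one, the $\omega_\theta$, and coordinates of the curves $\gamma$ that draw 2 produces when the points $\zeta(\varphi)$ are replaced by arbitrary points. This set is closed under the transition. All lists have $d^{O(1)}$ curves, of degree at most $\ell d^{O(1)}$. There are $\exp(d^{O(1)})$ states and outcomes. For small $\alpha$, every factor $d^{O(1)}$ here is below $\ell^{0.01}$, and Lemma \ref{hash} gives (A).

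\medskip
Step 4: The new system.

The transition $V_0\mapsto V_0'$ is a finite Markov chain. Compute a rational stationary distribution by linear programming, and draw $V_0$ from it.

For each $e$, introduce a variable for each state, used for both $V_0$ and $V_0'$. Introduce one for each value of $U$ together with the hash families of its pieces. For each of $V_1,V_2,V_3,R_\theta$, introduce a variable for each value of $V_0$ and of the draws made up to its definition. The label sets are as in Step 1, with one restriction: in labels of $V_2$ and $V_3$, the values at the nodes must satisfy the identities at $\xi$. Finally, introduce variables $(u,\vartheta)$, shared by all $e$, whose labels are vectors over $\F$ with one entry for each bit of a hash.

Each outcome of positive probability contributes eight constraints,
\[
V_1\to V_0,\quad V_2\to V_1,\quad V_3\to V_2,\quad V_3\to U,\quad V_3\to R_\theta,\quad V_0'\to R_\theta,
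\]
\[
V_2\to(u,\vartheta),\qquad V_2\to(u',\vartheta),
\]
with weight $w_e$ times its probability. The last two read the hashes at the nodes of $\gamma$. The bounds in (I) and (II) follow from Step 3. If $(y_u)$ satisfies $\mathcal G$, then the polynomials $P_{y_u}$ give labels satisfying $\mathcal G'$.

\medskip
Step 5: Soundness.

Fix $K$-sparse tables $x$ for $\mathcal G'$, and fix $e$. Let $\delta_e$ be the expected sum of the errors $\|\pi x-x'\|$ in its eight constraints, and put $\sigma_e=\E\|x_{V_0}\|$. Call a quantity \emph{small} if its expectation is $O(\delta_e+r\epsilon\sigma_e)$.

\emph{There is little cancellation.} Taking images does not increase norms. Hence the expected norms of $x_{V_1}$, $x_{V_2}$ and $x_U$ lie between $\sigma_e-O(\delta_e)$ and $\E\|x_{V_3}\|+O(\delta_e)$. On the other hand, (A), Lemma \ref{weighted}(a) and stationarity give
\[
(1-2\epsilon)\E\|x_{V_3}\|\le\E\|R_\theta x_{V_3}\|\le\E\|x_{V_0'}\|+\delta_e=\sigma_e+\delta_e .
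\]
So all these expected norms equal $\sigma_e$ up to a small error. By (\ref{abs}), the tables $|x|$ also satisfy the first four constraints up to a small error. We may therefore move the integral of a bounded function across these constraints.

\emph{The commitment predicts the opening.} For each $i$ and each possible piece $W$, sum the images of $\Pr[U]\,|x_U|$ on the labels of $W$, over all $U$ whose $i$-th piece is $W$. There are at most $K$ values of $U$, so the sum is $K^2$-sparse. Let the decoder return the leader of each fibre for this sum. By (A), (B) and Lemma \ref{weighted}(a), the $|x_U|$-mass on which some decoder fails is small. The same then holds for $|x_{V_3}|$.

By (C), each label $a$ of $V_1$ now defines a function $g_a$. The $|x_{V_3}|$-mass of labels whose value at $z$ differs from $g_a(z)$ is small. Let $a'$ be a label of $V_2$ extending $a$. Let $\mathrm{dis}(a')$ be the distance of its $\gamma$-entry from $g_a\circ\gamma$ off the nodes, plus the distance of its $\gamma'$-entry from $g_a\circ\gamma'$. Since $x_{V_2}$ does not depend on draw 3, the sum $\sum_{a'}|x_{V_2}(a')|\,\mathrm{dis}(a')$ is small.

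Let $f(a)$ be the expectation, over draw 2, of the least $\mathrm{dis}(a')$ among permitted labels $a'$ extending $a$. We use the value $2$ if there is none. Then $\sum_a|x_{V_1}(a)|f(a)$ is small. Call $a$ \emph{good} if $f(a)\le\min(\delta_0,1/24)$. The mass of the other labels is small.

\emph{Good labels come from encodings.} For good $a$, Theorem \ref{ldt} gives a polynomial $P_a$ of degree at most $D$ within distance $2f(a)$ of $g_a$. Let $\mathrm{dis}'(a)$ be the distance between $P_a\circ\gamma$ and $g_a\circ\gamma$ off the nodes. Its mean over draw 2 is at most $2f(a)$. Distinct polynomials of the degrees in question differ at more than half of these parameters. Therefore
\begin{equation}\label{wrong}
\text{if the $\gamma$-entry of $a'$ is not $P_a\circ\gamma$, then }\ \mathrm{dis}(a')+\mathrm{dis}'(a)\ge1/2 .
\end{equation}
So, with probability at least $1-6f(a)\ge3/4$, some permitted extension of $a$ has $\gamma$-entry $P_a\circ\gamma$. Evaluating at the nodes gives two conclusions. First, $P_a$ satisfies the identities at three quarters of all $\xi$, hence identically. Thus $P_a=P_{y(a)}$ for some $y(a)\in\Sigma_u$. Second, $a$ agrees with $(P_a\circ\zeta)_{\zeta\in V_1}$ at three quarters of all $\varphi$, hence equals it. It follows that $a\mapsto y(a)$ is injective on the good labels of $V_1$.

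Let $\mu_e$ be the image under this map of $x_{V_1}$ restricted to the good labels. It is a $K$-sparse table depending on $V_1$. By injectivity, $\sigma_e-\E\|\mu_e\|$ is small. By (\ref{wrong}), apart from small $|x_{V_2}|$-mass, each $a'$ extends a good $a$ and has $\gamma$-entry $P_{y(a)}\circ\gamma$. From such a label, the last two constraints read $H_\vartheta(y(a))$ and $H_\vartheta(\pi_ey(a))$. Using also the constraint $V_2\to V_1$, we find that
\[
\|H_\vartheta\mu_e-x_{(u,\vartheta)}\|+\|H_\vartheta\pi_e\mu_e-x_{(u',\vartheta)}\|
\]
is small. Apply Lemma \ref{glue} and take expectations. This yields
\[
\sum_ew_e\sigma_e\le O(1/\eta)\sum_ew_e(\delta_e+r\epsilon\sigma_e).
\]
Since $r\epsilon=o(1)$, we get $\sum_e w_e\sigma_e\le O(1/\eta)\sum_e w_e\delta_e$. The constraints arising from $e$ have total weighted norm $O(w_e(\sigma_e+\delta_e))$, so $\mathcal G'$ is $\Omega(\eta)$-sound.
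\end{proof}

The labels in (II) are still slightly too long to be listed in polynomial time. We shall keep three words of a label and hash the others. The following lemma reconstructs whole labels from such tables, with no sparsity assumption.

Let $G$ be a finite abelian group, and let $\mathcal W$ and $T$ be finite sets. Let $\phi_{i,c}:\mathcal W\to G$ be maps indexed by $i\le\kappa$ and $c\in T$. For $I\subset\{1,\dots,\kappa\}$ and $c\in T^\kappa$, define
\[
\rho_{I,c}:G\times\mathcal W^\kappa\to G\times\mathcal W^I,\qquad \rho_{I,c}(z,y)=\Big(z+\sum_{i\notin I}\phi_{i,c_i}(y_i),\ y_I\Big).
\]
A \emph{sketch} is a family of tables $x_{I,c}\in\R^{G\times\mathcal W^I}$, for $|I|\le3$, with two properties. The table $x_{I,c}$ depends only on the $c_i$ with $i\notin I$. For $i\in I$, its image under adding $\phi_{i,c_i}(y_i)$ to the first coordinate and deleting $y_i$ is $x_{I\setminus i,c}$.

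\begin{lemma}\label{recon}
Let $\kappa\ge2$. Suppose that, for each $i$, the maps $(a,y)\mapsto a+\phi_{i,c}(y)$, $c\in T$, are $(4Z/\epsilon,\epsilon)$-lossless, with $\epsilon\le1$. For a sketch $x$, put
\[
\beta=\max_{I,c}\|x_{I,c}\|/Z,\qquad g_{I,c}=[x_{I,c}]_\beta,\qquad \sigma=\sum_I\E\|x_{I,c}\| .
\]
Then there is a $Z$-sparse $\mu\in\R^{G\times\mathcal W^\kappa}$ such that, for every $I$ with $|I|\le 3$,
\[
\E\|g_{I,c}-\rho_{I,c}\mu\|+\E\big\||g_{I,c}|-\rho_{I,c}|\mu|\big\|\le\kappa^{O(1)}\epsilon\sigma .
\]
\end{lemma}
\begin{proof}
We may assume $x\neq0$. Call a quantity negligible if its expectation is at most $\kappa^{O(1)}\epsilon\sigma$. The tables $g$ are $Z$-sparse. By Lemma \ref{weighted}(b), they satisfy the equations of a sketch up to negligible errors. By Lemma \ref{weighted}(a) and (\ref{abs}), so do the tables $|g|$.

Call the image of a label of $g_{I,c}$ in $G$, with all words hashed using $c$, its \emph{root}. For $a\in G$, let $Y_i(c,a)$ be the word in the leader, for $g_{\{i\},c}$, of the labels with root $a$. Put
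\[
F_c(a)=\Big(a-\sum_i\phi_{i,c_i}(Y_i(c,a)),\ Y(c,a)\Big),\qquad \mu_c=F_c\,g_{\emptyset,c}.
\]
A label $(z,y_I)$ with root $a$ is \emph{faithful} at $c$ if $Y_i(c,a)=y_i$ for all $i\in I$. An unfaithful label maps to a non-leader in some table $g_{\{i\},c}$. So the unfaithful labels have negligible mass, by Lemma \ref{weighted}(a). A faithful label equals $\rho_{I,c}F_c(a)$. Hence $\|g_{I,c}-\rho_{I,c}\mu_c\|$ is negligible.

Let $c'$ be obtained from $c$ by redrawing $c_i$. Consider a label of $g_{\{i\},c}=g_{\{i\},c'}$, with roots $a$ and $a'$. If $Y_j(c,a)\ne Y_j(c',a')$, then every preimage of this label in $g_{\{i,j\},c}$ is unfaithful at $c$ or at $c'$. So, apart from negligible mass, the label is faithful at both and $Y(c,a)=Y(c',a')$. In that case $F_c(a)=F_{c'}(a')$. Thus $\|\mu_c-\mu_{c'}\|$ is negligible. Redrawing the $\kappa$ seeds in turn gives the same conclusion for independent $c,c'$.

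By Markov's inequality, we can fix $c'$ so that $\mu=\mu_{c'}$ has norm at most $3\sigma$ and $\sum_I\|g_{I,c}-\rho_{I,c}\mu\|$ is negligible. Finally, hashing one word at a time shows that $\rho_{I,c}$ is $(Z,\kappa\epsilon)$-lossless. Lemma \ref{weighted}(a) and (\ref{abs}) give the bound for the absolute values.
\end{proof}

We can now produce a subspace with a polynomial gap.

\begin{theorem}\label{poly}
There are absolute constants $\eta,c_1>0$ such that the following holds for every large constant $C$. From a circuit of size at most $2^\ell$, one can compute in time $K^{O(1)}$ a rational subspace $L\subset\R^M$, with $M\le K^{c_1}$, such that:

(a) if the circuit is satisfiable, $L$ contains a nonzero $2^{c_1\ell}$-sparse vector;

(b) otherwise $\|x_S\|\le(1-\eta)\|x\|$ for all $x\in L$ and $|S|\le\sqrt K$.
\end{theorem}
\begin{proof}
Step 1: The subspace.

Apply Lemma \ref{compose}(I) an absolute constant number of times, and then (II) once. The resulting system has $2^{O(\ell)}$ constraints. It is satisfiable in case (a) and $\Omega(1)$-sound in case (b).

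Put $\kappa=\lceil\ell^{0.1}\rceil$, and let a word be a string of $\ell$ bits. A label fits into $\ell^{0.03}$ words. The linear maps and equations can be computed by block multiplications and additions, and the nonlinear condition reads a single word. So each constraint $e$ is described by three blocks of $\kappa$ words and by relations on at most three words each. The first block is a label $y\in\Sigma_u$, and the second is $\pi_ey$. The third holds the intermediate values, which are determined by $y$. Unused words are required to be zero.

Choose a prime $q$ of size about $2^{\sqrt\ell}$, and embed the words in the polynomials of degree less than $\lceil\sqrt\ell\rceil+1$. Take $B=\lceil\sqrt q\rceil$ and $s=O(C\sqrt\ell)$ with $B^{s-1}\ge qK^2$. Put
\[
\Delta_0=s+\lceil\sqrt\ell\rceil+1,\qquad T=\{\omega_\theta,\ X^{\Delta_0}\omega_\theta:\theta\in\F^*\}.
\]
Call the two kinds of seeds \emph{low} and \emph{high}. Let $G$ be the group of triples of polynomials of degree less than $2\Delta_0$, so that $|G|=K^{O(1)}$. Let $\phi_{i,c}(y)$ be $cy$, placed in the component of the block containing $i$. By Lemma \ref{hash}, Lemma \ref{recon} applies to the $3\kappa$ words with $Z=K$ and $\epsilon=q^{-1/3}$.

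The unknowns are one sketch $x^e$ for each $e$. We impose these linear conditions.
\begin{enumerate}
\item The table $x^e_{I,c}$ vanishes on labels that violate a relation on the words in $I$.
\item If all seeds are low, $x^e_{\emptyset,c}$ is supported on triples of degree less than $\Delta_0$. If all are high, it is supported on triples divisible by $X^{\Delta_0}$.
\item For each variable $u$ and each $\vartheta\in T^\kappa$, there is one table $o_{u,\vartheta}$ with the following property. Whenever a block of $e$ represents $u$ and has seeds $\vartheta$, the image of $x^e_{\emptyset,c}$ on that component is $o_{u,\vartheta}$.
\end{enumerate}
Put $p_\emptyset=1$, and let the other weights $p_I$ be equal with sum $1$. List all the tables, each multiplied by $w_ep_I|T|^{|I|-3\kappa}$. These vectors form $L$. Their norm is
\[
\|x\|=\sum_ew_e\nu_e,\qquad \nu_e=\sum_Ip_I\E\|x^e_{I,c}\| .
\]
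Each constraint has at most $2^\ell$ tables, and each table has $K^{O(1)}$ entries. A satisfying assignment gives a point mass in every table. This proves (a).

\medskip
Step 2: Proof of (b).

Apply Lemma \ref{recon} to $x^e$, obtaining $\beta_e$, $g^e$ and $\mu$. Its error is $o(2^{-3\kappa}\nu_e)$, even after multiplication by $\kappa^{O(1)}$. If $y$ violates a relation on $I$, then $g^e_{I,c}$ vanishes at $\rho_{I,c}(z,y)$ for all $c$. If $z\ne0$, then by condition 2, $g^e_{\emptyset,c}$ vanishes at $\rho_{\emptyset,c}(z,y)$ for at least a fraction $2^{-3\kappa}$ of all $c$. So these points have $|\mu|$-mass $o(\nu_e)$. After deleting them, $\mu$ becomes a $K$-sparse table $\mu_e$ on $\Sigma_{u(e)}$.

Put $\nu'_e=\sum_Ip_I\E\|g^e_{I,c}\|$. Then $\nu_e'\le2\|\mu_e\|+o(\nu_e)$. Soft thresholding preserves signs, so $\E\|x^e_{\emptyset,c}-g^e_{\emptyset,c}\|\le\nu_e-\nu_e'$. The hashes $H_\vartheta(y)=\sum_{i\le\kappa}\vartheta_iy_i$ are $(2K,\kappa\epsilon)$-lossless. By condition 3, each of the two errors in Lemma \ref{glue} is at most $\nu_e-\nu'_e+o(\nu_e)$. That lemma gives
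\[
\sum_ew_e\nu_e'\le O(1)\sum_ew_e(\nu_e-\nu'_e)+o(\|x\|).
\]
Hence $\sum_ew_e\nu'_e\le(1-2\eta)\|x\|$ for an absolute $\eta>0$.

We have $\beta_e\le2^\ell\nu_e/K$. So thresholding changes each coordinate of $x$ by at most $2^\ell\|x\|/K$. For $|S|\le\sqrt K$, it follows that $\|x_S\|\le(1-2\eta+o(1))\|x\|$.
\end{proof}

A tensor power makes the constant in (b) small. A sketch of a second tensor power then makes the gap optimal.

\begin{theorem}\label{main}
Fix $0<\varepsilon<1/2$. Given a rational matrix $A$ with $m$ columns, it is NP-hard, under deterministic polynomial-time reductions, to distinguish

(a) $spark(A)\le m^\varepsilon$ \quad from \quad (b) $h(1,A,m^{1-\varepsilon})\le\varepsilon$.

\noindent In case (b), $l_p$-minimization recovers every $m^{1-\varepsilon}$-sparse vector for every $p\in[0,1]$. In case (a), it fails on some $m^\varepsilon$-sparse vector for every $p\in[0,1]$.
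\end{theorem}
\begin{proof}
The last two sentences follow from Theorem \ref{nsp}. For the hardness, it suffices to take $\varepsilon$ small and obtain (a) and (b) with $O(\varepsilon)$ in place of $\varepsilon$, where the implied constant is absolute.

\medskip
Step 1: A tensor power.

Choose $k$ with $(1-\eta)^k\le\varepsilon$. Then choose large even constants $C,r\ge4c_1k/\varepsilon$. Put $K_1=\sqrt K$ and $Z=K_1^{r/2}$, and let $L_1=L^{\otimes k}\subset\R^{M_1}$. Then $M_1\le Z^\varepsilon$. In the satisfiable case, $L_1$ contains a vector $v\ne0$ for which $v^{\otimes r}$ is $Z^\varepsilon$-sparse.

A set of at most $K_1$ coordinates lies in a product of $k$ sets of size at most $K_1$. In the unsatisfiable case, we apply Theorem \ref{poly}(b) along each axis in turn and obtain
\begin{equation}\label{spread}
\|x_S\|\le\varepsilon\|x\|\qquad(x\in L_1,\ |S|\le K_1).
\end{equation}

\medskip
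Step 2: The matrix.

Choose a prime $q\in[Z^{\varepsilon/r},2Z^{\varepsilon/r}]$. Put $B=\lceil q^{1-\varepsilon}\rceil$, and let $s$ be least with $B^{s-1}\ge Zq^2$. Embed $\mathcal W=\{1,\dots,M_1\}$ in the polynomials of degree less than $\Delta_1$, where $q^{\Delta_1}\le qM_1$. Both $s$ and $\Delta_1$ stay bounded as $\ell\to\infty$. Let $G$ consist of the polynomials of degree less than $s+\Delta_1$. Then
\[
Z\le|G|\le q^2(Zq^2)^{1/(1-\varepsilon)}qM_1=Z^{1+O(\varepsilon)} .
\]
Take $T=\F^*$ and $\phi_{i,\theta}(y)=\omega_\theta y$. By Lemma \ref{hash}, used for sets of size $Zq$, Lemma \ref{recon} applies with $\kappa=r$ and $\epsilon=q^{-\varepsilon/2}=o(1)$.

Consider the sketches in which every row $y\mapsto x_{\{j\},c}(a,y)$ belongs to $L_1$. Give each singleton the weight $p_{\{j\}}=1/r$, and give the other sets $I$ equal weights with sum $1$. Scale the tables as before, so that $\|x\|=\sum_Ip_I\E\|x_{I,c}\|$. Let $A$ be a rational matrix with this subspace as its null space. It can be computed in time polynomial in $2^\ell$, and
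\[
Z\le m\le2^rq^r|G|M_1^3=Z^{1+O(\varepsilon)} .
\]
In the satisfiable case, the tables $\rho_{I,c}(\delta_0\otimes v^{\otimes r})$ give a null vector. It is nonzero by Lemma \ref{weighted}(a), and it has at most $2^rq^rZ^\varepsilon\le m^{3\varepsilon}$ nonzero entries.

\medskip
Step 3: The unsatisfiable case.

Let $x$ be a null vector, and take $\beta,g,\mu$ from Lemma \ref{recon}. A \emph{$j$-line} in $G\times\mathcal W^r$ is obtained by fixing every coordinate except $y_j$. Let $(z,y)$ be uniform on a set of at most $Z$ points. The chain rule for the entropy $\mathrm H$ gives
\[
\sum_{j\le r}\mathrm H\big(y_j\mid z,(y_i)_{i\ne j}\big)\le\log Z=\tfrac r2\log K_1 .
\]
The $j$-th term is the mean logarithm of the number of points of the set on the $j$-line through $(z,y)$. So this number is at most $K_1$ for at least half of the pairs consisting of a point and an index $j$. Let $S_j$ consist of the $K_1$ largest entries of $|\mu|$ on each $j$-line. Integrating over the level sets of $|\mu|$ gives $\E_j\|\mu_{S_j}\|\ge\|\mu\|/2$.

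The map $\rho_{\{j\},c}$ sends $j$-lines to rows, and it is $(Z,r\epsilon)$-lossless on the set of $j$-lines. For each row, keep only the line of greatest mass that is sent to it. By Lemma \ref{weighted}(a), this discards expected mass at most $r\epsilon\|\mu\|$. The image of what remains of $S_j$ has at most $K_1$ entries in each row. By (\ref{spread}), it has $|x_{\{j\},c}|$-mass at most $\varepsilon\|x_{\{j\},c}\|$. Lemma \ref{recon} now gives
\[
(1/2-r\epsilon)\|\mu\|\le(\varepsilon+o(1))\|x\| .
\]
Therefore $\sum_Ip_I\E\|g_{I,c}\|\le2\|\mu\|+o(\|x\|)\le5\varepsilon\|x\|$.

Thresholding changes each coordinate of $x$ by at most $\beta\le2^rq^r\|x\|/Z$. Hence $\|x_S\|\le6\varepsilon\|x\|$ for $|S|\le Z^{1-2\varepsilon}$. As $Z^{1-2\varepsilon}=m^{1-O(\varepsilon)}$, this is (b).
\end{proof}

We return to the exponent. Recall that $A\in\R^{n\times m}$ has full spark if any $n$ of its columns are independent. When $2t\le n$, every $t$-sparse vector is then the unique solution of $l_0$-minimization.

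\begin{corollary}\label{exponent}
Fix a positive integer $C$. It is NP-hard to distinguish $p^*(A,t)=1$ from $p^*(A,t)\le m^{-C}$, even for rational $n\times m$ matrices of full spark with $2t\le n<m$ and $\lambda(A)\le5$.
\end{corollary}
\begin{proof}
Take $A_0$ from Theorem \ref{main} with $\varepsilon=1/3$, and put $t=\lfloor m^{1/3}\rfloor$. By rational row operations, we may assume that its $n$ rows are orthogonal, with Euclidean norms in $[1,2]$. If $n=m$ or $n<2t$, we already know which case holds. So assume $2t\le n<m$.

Let $V=(j^{i-1})$ be the $n\times m$ Vandermonde matrix. Each maximal minor of $A_0+\xi V$ is a nonzero polynomial in $\xi$, whose coefficients have polynomial bit length. So we can choose a rational $\xi>0$ of polynomial bit length that lies below all their positive roots and makes the operator norm of $\xi V$ at most $\zeta=2^{-m^{C+2}}$. Then $A=A_0+\xi V$ has full spark and $\lambda(A)\le5$. A Euclidean unit vector in either null space is within $2\zeta$ of the other null space.

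In case (b), any $t$ entries of a null vector of $A_0$ carry at most a quarter of its $l_1$-norm. For a nonzero null vector of $A$, they carry less than half. So $p^*(A,t)=1$.

In case (a), $A$ has a null vector $x$ within $2\zeta$ of a unit vector supported on a set $S$ with $|S|\le t$. For $p=m^{-C}$,
\[
\|x_S\|_p^p\ge1/2>2m\,2^{-m^2}\ge\|x_{S^C}\|_p^p .
\]
So $p^*(A,t)\le m^{-C}$.
\end{proof}

Corollary \ref{exponent} applies to every formula that can be evaluated in polynomial time. For the particular formula of \cite{WYP}, a small example already shows the failure.

\begin{example}\label{ex}
Let $A$ be a $2\times3$ matrix with orthonormal rows whose null space is spanned by $(1,2^{-10},2^{-10})^T$, and let $b$ be its first column.
\end{example}

Here $spark(A)=3$, so $(1,0,0)^T$ is the unique sparsest solution. Since $\lambda(A)=1$, Theorem 4 of \cite{WYP} asserts recovery for all
\[
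p<\frac{\ln2}{\ln\big[\frac{\sqrt2+1}2\big(1+\sqrt{1/2}\big)\big]}=0.958\ldots
\]
But the solution $(0,-2^{-10},-2^{-10})^T$ has $\|x\|_p^p=2^{1-10p}<1$ for every $p>0.1$. The error lies in Lemma 1 of \cite{WYP}: a set of independent columns can have a much smaller singular value than the least nonzero singular value of $A$.

\section{CONCLUSION}
Unless $\mathrm P=\mathrm{NP}$, every sufficient condition for uniform sparse recovery that can be checked in polynomial time must miss some very good matrices. For each fixed $\varepsilon\in(0,1/2)$, it fails to certify even uniqueness at sparsity $m^\varepsilon$ for some matrices on which $l_1$-minimization succeeds at sparsity $m^{1-\varepsilon}$. Even when uniqueness and good conditioning are promised, the critical exponent $p^*(A,t)$ cannot be approximated within any fixed power of $m$.

These are worst-case results about recovering all vectors of a given sparsity. They do not address random matrices or a single right-hand side. The matrices have entries of polynomial bit length, and the running time of the reduction is a polynomial whose degree grows as $\varepsilon\to0$. The proof relies on the fact that summing over fibres contracts the $l_1$-norm, so it gives no corresponding statement for the restricted isometry property.

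\end{document}
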